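\documentclass[reqno,centertags,12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LOE}{\mathrm{LOE}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Skew-symmetric perturbations of Wishart matrices]{Multiplicative skew-symmetric perturbations of real Wishart matrices}
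\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the joint eigenvalue distribution of $(I+K)H$, where $H$ is a real $n\times n$ Wishart matrix with $m\ge n$ degrees of freedom and $K$ is a deterministic real skew-symmetric matrix of any rank. The probability of a real spectrum is an elementary product, and conditionally on this event the eigenvalues have exactly the unperturbed law. When the nonzero eigenvalues of $K$ are fixed and $m/n$ converges, we also determine the limiting proportion of real eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be drawn from a classical Hermitian ensemble of size $n$. The eigenvalue density of the additive perturbation $H+i\Gamma$, $\Gamma\ge0$, was computed by Fyodorov--Khoruzhenko~\cite{FK} for the Gaussian unitary ensemble, and by Kozhan~\cite{Koz} for Gaussian and Laguerre $\beta$-ensembles when $\Gamma$ has rank one. Following O'Rourke--Wood~\cite{OW}, Alpan--Kozhan~\cite{AK} considered
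\begin{equation}\label{eq:AK}
(I_n+i\Gamma)H
\end{equation}
and solved the rank one case. There, for invertible $H$, almost surely every eigenvalue leaves the real line. The arguments of the eigenvalues, taken modulo $\pi$, add up to $\arctan\|\Gamma\|$; see also~\cite{KT}.

For the symplectic ensembles, \cite{AK} replaces $i\Gamma$ by a skew-Hermitian quaternionic matrix. So for $\beta=2,4$ their perturbation is skew-Hermitian over the same algebra as $H$, whereas for $\beta=1$ it is imaginary. This leaves out the real member of the family,
\begin{equation}\label{eq:model}
H_K:=(I_n+K)H,\qquad K^T=-K\in\bbR^{n\times n}.
\end{equation}
Its eigenvalues can leave the real line only by colliding in pairs, which raises a question with no counterpart for~\eqref{eq:AK}. How likely is it that the spectrum stays real, and if it does not, how much of it leaves?

We answer this when $H$ is a real Wishart matrix with $m\ge n$ degrees of freedom. Theorem~\ref{thm:main} gives the joint eigenvalue density for every $K$. In particular, let $\pm i\kappa_j$, $1\le j\le\lfloor n/2\rfloor$, be the eigenvalues of $K$ (with an extra zero for odd $n$), and let $\phi_j=\arctan\kappa_j$. Then the spectrum of $H_K$ is real with probability
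\begin{equation}\label{eq:intro}
\prod_{i<j}\frac{\phi_i^2-\phi_j^2}{\kappa_i^2-\kappa_j^2}\;
\prod_j\Big(\frac{\phi_j}{\kappa_j}\Big)^{n-2\lfloor n/2\rfloor}(1+\kappa_j^2)^{-(m-n+1)/2}.
\end{equation}
Conditionally on this event, the eigenvalues are distributed exactly as those of $H$.

For $K$ of rank two, the identity for the sum of the arguments becomes an inequality, and Theorem~\ref{thm:two} gives the exact law of that sum. Theorem~\ref{thm:LLN} is a law of large numbers for the number of real eigenvalues, when the nonzero eigenvalues of $K$ are fixed and $m/n\to\rho\in[1,\infty)$. For rank two, the limiting proportion of non-real eigenvalues is positive but never exceeds $\frac14-\frac1{12\rho}$. The case $m\le n-1$ and the chiral ensemble are discussed in Section~\ref{s:other}.

The probability of a real spectrum and the number of real eigenvalues have been studied for the real Ginibre ensemble~\cite{Ede}, its elliptic version~\cite{Efe,FN,LS}, products of truncated orthogonal matrices~\cite{FKum}, and asymmetric Wishart matrices~\cite{BN}. In those models the asymmetry is itself random and has full rank, and it is integrated out. To our knowledge, neither question has been considered for~\eqref{eq:model}, where the asymmetry is prescribed.

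Our proof starts from the real Schur decomposition, as in~\cite{Ede,LS}. The main new step identifies the integral over the triangular part with the spectral distribution of a product of $n$ random reflections. We compute that distribution with characters of $SO(n)$. The argument needs $H\ge0$ and a weight that depends only on $\tr H$ and $\det H$. It does not apply to the Gaussian orthogonal ensemble, for which the problem remains open.

For $H>0$, the matrices~\eqref{eq:model} are the drifts of the diffusions $dY=-H_KY\,dt+\sqrt2\,dB$. All of these preserve the Gaussian measure with covariance $H^{-1}$, and $K\ne0$ makes them irreversible; see~\cite{LNP}. Thus~\eqref{eq:intro} is the probability that the irreversible dynamics has no oscillating mode.

\section{Laguerre orthogonal ensemble}

\subsection{The ensemble and the phases of the perturbation}

Let $n\ge2$, let $m>n-1$ be real, and put
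$$
N=\lfloor n/2\rfloor,\qquad \epsilon=n-2N,\qquad \alpha=\tfrac12(m-n+1),\qquad w(z)=z^{\alpha-1}e^{-z/2}.
$$
A real positive definite matrix $H$ belongs to $\LOE_{(m,n)}$ if its density is proportional to $(\det H)^{\alpha-1}e^{-\tr H/2}$. For integer $m$ this is the law of $X^TX$, where $X$ is an $m\times n$ matrix of independent standard normal variables. The eigenvalues of $H$ have the joint density
\begin{equation}\label{eq:LOE}
\frac1{Z\,n!}\prod_{i<j}|x_i-x_j|\prod_{j=1}^n w(x_j),\qquad x_j>0,
\end{equation}
where $Z$ is a Selberg integral~\cite{For}. Throughout, $c$ denotes nonzero constants that depend only on $n$ and $m$.

Let $\kappa_1\ge\dots\ge\kappa_N\ge0$ be as in the introduction. The numbers $\phi_j=\arctan\kappa_j$ will be called the \emph{phases} of $K$. Up to sign, they are the phases of $I_n+K$ in the sense of~\cite{WCKQ}. They form a point of
$$
\calW=\{\pi/2\ge\phi_1\ge\dots\ge\phi_N\ge0\}.
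$$
Applying functions to vectors coordinatewise, define
\begin{equation}\label{eq:p}
\Pi(y)=\prod_{1\le i<j\le N}(y_i^2-y_j^2)\prod_{j=1}^N y_j^{\epsilon},
\qquad
p(\phi)=\frac{\Pi(\phi)}{\Pi(\tan\phi)}\prod_{j=1}^N\cos^{2\alpha}\phi_j .
\end{equation}
The function $p$ is~\eqref{eq:intro}. It extends holomorphically to $\{\max_j|\phi_j|<\pi/2\}$, and $p(0)=1$.

Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $\Phi=\phi_1J\oplus\dots\oplus\phi_NJ$, with a zero row and column added for odd $n$. For a Haar distributed $O\in O(n)$ put
\begin{equation}\label{eq:b}
b_j=(O\Phi O^T)_{2j-1,2j},\qquad 1\le j\le N.
\end{equation}
The law of $b$ is invariant under permutations and sign changes, and $|b_j|\le\max_i|\phi_i|$. It is determined by Harish-Chandra's formula~\cite{HC} (see~\cite{FILZ} for this form):
\begin{equation}\label{eq:HC}
\calB(\phi,t):=\bbE\prod_{j=1}^N\cosh(t_jb_j)=c\,\frac{\det[\eta(\phi_it_j)]_{i,j=1}^N}{\Pi(\phi)\,\Pi(t)},
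\end{equation}
where $\eta=\cosh$ for even $n$ and $\eta=\sinh$ for odd $n$.

\subsection{Multiplicative perturbation of $\LOE_{(m,n)}$}

The matrix $H_K$ is similar to
\begin{equation}\label{eq:M}
M=H^{1/2}(I_n+K)H^{1/2},
\end{equation}
whose symmetric part is $H$. Its eigenvalues $\zeta_1,\dots,\zeta_n$ therefore have positive real parts. Let $\calN$ be the number of those in the open upper half-plane. When $\calN=k$, we denote them by $z_1,\dots,z_k$ and the real ones by $x_1,\dots,x_{n-2k}$, both in random order.

The following is our main result. We prove it in Section~\ref{ss:proof}.

\begin{theorem}\label{thm:main}
Let $m>n-1$, let $H$ belong to $\LOE_{(m,n)}$, and let $K$ be a deterministic real skew-symmetric matrix with phases $\phi$. For $0\le k\le N$, on the event $\calN=k$ the eigenvalues of $H_K$ are distributed on $\{\Re z_j>0,\ \Im z_j>0,\ x_j>0\}$ according to
\begin{multline}\label{eq:main}
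p(\phi)\;\bbP\big(|b_1|>\Arg z_1,\dots,|b_k|>\Arg z_k\big)\\
\times\frac{2^k}{Z\,k!\,(n-2k)!}\prod_{1\le i<j\le n}|\zeta_i-\zeta_j|\prod_{j=1}^n w(\zeta_j)\;
d^2z_1\dots d^2z_k\,dx_1\dots dx_{n-2k}.
\end{multline}
\end{theorem}

Comparing the case $k=0$ with~\eqref{eq:LOE} gives the answer to our first question.

\begin{corollary}\label{cor:real}
In the setting of Theorem~\ref{thm:main}, the spectrum of $H_K$ is real with probability $p(\phi)$. Conditionally on this event it has the law~\eqref{eq:LOE}. In particular, the total variation distance between the laws of the spectra of $H_K$ and $H$ equals $1-p(\phi)$.
\end{corollary}

\begin{remarks}
1. The second line of~\eqref{eq:main} does not involve $K$. The perturbation is therefore visible only through the number and the arguments of the non-real eigenvalues.

2. For $n=2$, the spectrum is real if and only if $4\det H/(\tr H)^2\le\cos^2\phi_1$. This ratio has the beta distribution with parameters $(\frac{m-1}2,1)$, which confirms that $p=\cos^{m-1}\phi_1$.

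3. If $n=2N$ and $K^2=-\kappa^2I_n$, then
$$
p=(1+\kappa^2)^{-N\alpha}\Big(\frac{\arctan\kappa}{\kappa(1+\kappa^2)}\Big)^{N(N-1)/2}.
$$

4. In the complex additive model of~\cite{FK}, the density contains the law of the diagonal of a random conjugate of $\Gamma$, evaluated at the imaginary parts of the eigenvalues. The vector~\eqref{eq:b} plays a similar role here. However, it is built from the phases of $K$ rather than its eigenvalues, and it bounds the arguments rather than fixing them.
\end{remarks}

\subsection{Products of random reflections}

For a matrix $g$ similar to an element of $SO(n)$, define $\phi(g)\in\calW$ by writing its eigenvalues as $e^{\pm2i\phi_j}$, with an extra $1$ for odd $n$.

Let $u_1,\dots,u_n$ be independent uniform unit vectors in $\bbR^n$, and let $R_j=I_n-2u_ju_j^T$. Define $\beta_j\in[0,\pi/2]$ by $\sin\beta_j=|\langle u_{2j-1},u_{2j}\rangle|$. The $\beta_j$ are independent, with density
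\begin{equation}\label{eq:beta}
\omega^{-1}\cos^{n-2}\beta,\qquad \omega=\int_0^{\pi/2}\cos^{n-2}\beta\,d\beta .
\end{equation}
Given $\beta_j$, the product $R_{2j-1}R_{2j}$ is the rotation by $\pi-2\beta_j$ in a uniformly random oriented plane.

\begin{lemma}\label{lem:refl}
Let $g=-R_1\cdots R_n\in SO(n)$. Then $\phi(g)$ has density $c\,\Pi(\phi)\Pi(\sin\phi)$ on $\calW$. Given $\phi(g)=\phi$, the vector $(\beta_1,\dots,\beta_N)$ is distributed as $(|b_1|,\dots,|b_N|)$.
\end{lemma}

Characters of random rotations and reflections were used in~\cite{Por,Ros} to study random walks on orthogonal groups. The appearance of a Lie algebra object in the lemma is in the spirit of the wrapping theorem of~\cite{DW}.

\begin{proof}
For even $n$ put $s_\ell(\psi)=\cos\ell\psi$ and $f(t)=t\sinh(\pi t/2)$. For odd $n$ put $s_\ell(\psi)=\ell^{-1}\sin\ell\psi$ and $f(t)=\cosh(\pi t/2)$. If $t>0$ and $\ell\ge0$ is an integer with the parity of $n$, two integrations by parts give
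\begin{align}
\int_0^{\pi/2}\cosh(t\beta)\,s_\ell(\tfrac\pi2-\beta)\,d\beta&=\frac{f(t)}{t^2+\ell^2},\label{eq:int1}\\
\int_0^{\pi/2}\eta(t\psi)\cos\big(\ell(\tfrac\pi2-\psi)\big)\,d\psi&=\frac{t^\epsilon f(t)}{t^2+\ell^2}.\label{eq:int2}
\end{align}

Label the irreducible representations of $SO(n)$ by twice the sum of the highest weight and the Weyl vector. For even $n$, identify labels that differ in the sign of the last coordinate. A label is then a sequence of integers $\ell_1>\dots>\ell_N\ge0$ with the parity of $n$. Let $\chi_\ell$ be the character divided by the dimension, averaged over the identified representations. It is a function of $\phi(g)$, and these functions span a dense subspace of $C(\calW)$. Weyl's formulas read
\begin{equation}\label{eq:Weyl}
\chi_\ell(\phi)=c\,\frac{\det[s_{\ell_i}(\phi_j)]}{\Delta(\ell)\,\Pi(\sin\phi)},\qquad \Delta(\ell)=\prod_{i<j}(\ell_i^2-\ell_j^2).
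\end{equation}
It suffices to show that $\chi_\ell(\phi)\prod_j\cosh(t_j\beta_j)$ has the same mean under the true and the claimed laws of $(\phi,\beta)$, for all $\ell$ and all $t_j>0$.

Consider the true law first. Write $g=(R_1R_2)\cdots(R_{2N-1}R_{2N})g_0$, where $g_0=-I_n$ for even $n$ and $g_0=-R_n$ for odd $n$. In both cases $\phi(g_0)=\phi^0:=(\frac\pi2,\dots,\frac\pi2)$. Given $\beta$, the factors are independent and their laws are invariant under conjugation by $O(n)$. By Schur's lemma,
$$
\bbE[\chi_\ell(g)\mid\beta]=\chi_\ell(\phi^0)\prod_{j=1}^N\chi_\ell(\tfrac\pi2-\beta_j,0,\dots,0).
$$
Letting $\phi_2,\dots,\phi_N\to0$ in~\eqref{eq:Weyl}, we find
$$
\chi_\ell(\psi,0,\dots,0)=\frac{c}{\Delta(\ell)\sin^{n-2}\psi}\det\big[s_{\ell_i}(\psi),1,\ell_i^2,\dots,\ell_i^{2N-4}\big]_{i=1}^N .
$$
At $\psi=\frac\pi2-\beta_j$, the power of the sine cancels the density~\eqref{eq:beta}. By~\eqref{eq:int1}, integration against $\cosh(t_j\beta_j)$ then leaves a divided difference of $y\mapsto f(t_j)/(t_j^2+y)$ at $\ell_1^2,\dots,\ell_N^2$. Hence the mean is
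\begin{equation}\label{eq:mean}
c\,\chi_\ell(\phi^0)\prod_{j=1}^N\frac{f(t_j)}{\prod_{i=1}^N(t_j^2+\ell_i^2)}.
\end{equation}

Now consider the claimed law. The function $\cos(\ell(\frac\pi2-\psi))$ is a nonzero multiple of $s_\ell(\psi)$, so~\eqref{eq:Weyl} can be rewritten as
$$
\chi_\ell(\phi)=c\,\chi_\ell(\phi^0)\,\frac{\det[\cos(\ell_i(\frac\pi2-\phi_j))]}{\Delta(\ell)\,\Pi(\sin\phi)}.
$$
The constant does not depend on $\ell$, because the fraction has a nonzero limit independent of $\ell$ as $\phi\to\phi^0$. By~\eqref{eq:HC}, Andr\'eief's identity and~\eqref{eq:int2}, the mean is
$$
c\int_\calW\chi_\ell(\phi)\calB(\phi,t)\Pi(\phi)\Pi(\sin\phi)\,d\phi
=\frac{c\,\chi_\ell(\phi^0)}{\Delta(\ell)\Pi(t)}\det\Big[\frac{t_j^\epsilon f(t_j)}{t_j^2+\ell_i^2}\Big].
$$
Cauchy's determinant formula brings this to the form~\eqref{eq:mean}. The two constants agree, as one sees by taking the trivial representation and letting $t\to0$.
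\end{proof}

\subsection{Jacobians}

Fix $k$. Let $\mathcal T_k$ be the set of real block upper triangular matrices $T$ whose diagonal consists of $k$ blocks of size two, with non-real eigenvalues $z_j,\bar z_j$, followed by $n-2k$ scalars $x_j$. Let $n_j$ be the size of the $j$th block.

We use the integration formula for the real Schur decomposition~\cite{Ede,LS}. If $F\ge0$ is invariant under orthogonal conjugation, then its integral over real matrices with exactly $k$ eigenvalues in the open upper half-plane is
\begin{equation}\label{eq:Schur}
\int F(M)\,dM=\frac{c}{\pi^k\,k!\,(n-2k)!}\int_{\mathcal T_k}F(T)\prod{}'\,|\zeta_i-\zeta_j|\,dT.
\end{equation}
The product runs over pairs of eigenvalues in different blocks. The factorials count the orderings of the blocks, and $c\pi^{-k}$ is the volume of $O(n)/(O(2)^k\times O(1)^{n-2k})$, with $c$ independent of $k$.

Suppose that $T\in\mathcal T_k$ has a positive definite symmetric part $G$, with diagonal blocks $G_j$. Put
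$$
D=\textstyle\bigoplus_j G_j^{1/2},\qquad C=D^{-1}GD^{-1},\qquad \tilde T=D^{-1}TD^{-1}.
$$
The diagonal blocks of $C$ are identity matrices. For $j\le k$, define $\beta_j\in[0,\pi/2)$ by $\tilde T_{jj}=I_2\pm\tan\beta_j\,J$. The matrix $\tilde T$ is determined by $C$, the $\beta_j$ and these signs.

Let $U=(U_1,\dots,U_{n-k})$ be an $n\times n$ matrix whose blocks $U_j$ are independent uniformly random orthonormal $n_j$-frames in $\bbR^n$.

\begin{lemma}\label{lem:Jac}
Under the measure $(\det G)^{-1/2}dT$ on $\{T\in\mathcal T_k:G>0\}$, the signs are uniform, $C$ is distributed as $U^TU$, and $(z,\beta,x)$ is distributed according to
$$
c\,(2\pi)^k\prod_{j=1}^k|z_j-\bar z_j|\,|z_j|^{n-2}\,\mathbf 1_{\{\beta_j>\Arg z_j\}}\frac{\cos^{n-2}\beta_j}{\omega}\,d\beta_j\,d^2z_j\prod_{j=1}^{n-2k}x_j^{(n-2)/2}dx_j .
$$
The joint distribution is the product of these three, and $c$ does not depend on $k$.
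\end{lemma}

\begin{proof}
For $i<j$ we have $G_{ij}=G_i^{1/2}C_{ij}G_j^{1/2}$. Hence, for fixed diagonal blocks,
\begin{equation}\label{eq:GC}
(\det G)^{-1/2}\prod_{i<j}dG_{ij}=\prod_j(\det G_j)^{(n-n_j-1)/2}\,(\det C)^{-1/2}dC .
\end{equation}
We draw two conclusions from this. First, apply it to the Gram matrix of an $n\times n$ standard Gaussian matrix, whose density is $c(\det G)^{-1/2}e^{-\tr G/2}$. It shows that $U^TU$ has density $\gamma_k^{-1}(\det C)^{-1/2}$, where $\gamma_k=\int_{C>0}(\det C)^{-1/2}dC$. Second, apply it to matrices $G$ with unit diagonal. This gives
$$
\gamma_0=\gamma_k\Big(\int_{-1}^1(1-y^2)^{(n-3)/2}dy\Big)^k=\gamma_k(2\omega)^k.
$$
Also $T_{ij}=2G_{ij}$ for $i<j$, which contributes the factor $2^{n(n-1)/2-k}$.

It remains to treat a block of size two. Write it as
$$
T_{jj}=\begin{pmatrix}x+a&a'\\a'&x-a\end{pmatrix}+sJ,\qquad dT_{jj}=4\,dx\,da\,da'\,ds,
$$
and let $h=(\det G_j)^{1/2}=(x^2-a^2-a'^2)^{1/2}$. If $z=x+iy$ is its eigenvalue with $y>0$, then $|z|^2=h^2+s^2$. Therefore $h=|z|\cos\beta_j$ and $|s|=|z|\sin\beta_j$. The constraint $h<x$ becomes $\beta_j>\Arg z$.

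For fixed $x$, integrating out the angle of $(a,a')$ replaces $da\,da'$ by $2\pi h\,dh$, and $dh\,d|s|=y\,dy\,d\beta_j$. The two signs of $s$ contribute equally. Thus $dT_{jj}$ is replaced by $8\pi h\,|z-\bar z|\,d^2z\,d\beta_j$. Multiplying by the factor $h^{n-3}$ from~\eqref{eq:GC} and collecting the constants $2^{-k}(2\omega)^{-k}(8\pi)^k$ proves the lemma.
\end{proof}

The link with reflections is a block form of the compact representation of products of Householder matrices~\cite{Pug,SVL}.

\begin{lemma}\label{lem:WY}
If $U$ is invertible and $\tilde T+\tilde T^T=2U^TU$, then $\tilde T^{-1}\tilde T^T$ is similar to
\begin{equation}\label{eq:WY}
-\prod_{j=1}^{n-k}\big(I_n-2U_j\tilde T_{jj}^{-1}U_j^T\big).
\end{equation}
The $j$th factor is a rotation by $\pi-2\beta_j$ in the plane spanned by $U_j$ if $j\le k$. It is the reflection along $U_j$ if $j>k$.
\end{lemma}

\begin{proof}
We have $\tilde T_{ij}=2U_i^TU_j$ for $i<j$. Induction on the number of blocks, using the formula for the inverse of a block triangular matrix, shows that the product equals $I_n-2U\tilde T^{-1}U^T$. This is similar to $I_n-2\tilde T^{-1}U^TU=-\tilde T^{-1}\tilde T^T$. Finally, $I_2-2(I_2\pm\tan\beta J)^{-1}$ is orthogonal with eigenvalues $-e^{2i\beta}$ and $-e^{-2i\beta}$.
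\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:proof}

\begin{proof}
By orthogonal invariance, the law $P_\phi$ of the spectrum of $H_K$ depends on $K$ only through $\phi$. Let $K$ vary, and consider the measure
\begin{equation}\label{eq:big}
(\det H)^{\alpha-1}e^{-\tr H/2}\,dH\,dK .
\end{equation}
We compute its image under $(H,K)\mapsto(\zeta,\phi)$ in two ways.

The image of $dK$ under $K\mapsto\kappa$ is $c\,\Pi(\kappa)^2d\kappa$~\cite{For}. So the image of~\eqref{eq:big} is
\begin{equation}\label{eq:first}
c\,P_\phi(d\zeta)\,\Pi(\tan\phi)^2\prod_j\cos^{-2}\phi_j\,d\phi .
\end{equation}

On the other hand, \eqref{eq:M} is a bijection from pairs $(H,K)$ onto matrices $M$ with positive definite symmetric part, and $dM=c\,(\det H)^{(n-1)/2}dH\,dK$. We also have
$$
\tr H=\tr M,\qquad \det H=\det M\prod_j\cos^2\phi_j,\qquad \phi=\phi(M^{-1}M^T).
$$
The last identity holds because $M^{-1}M^T$ is similar to $(I_n+K)^{-1}(I_n-K)$. Hence~\eqref{eq:big} equals
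$$
c\,\prod_j\cos^{2\alpha-n}\phi_j\;(\det M)^{\alpha-n/2}e^{-\tr M/2}\,(\det H)^{-1/2}\,dM .
$$

Restrict to $\calN=k$ and apply~\eqref{eq:Schur} and Lemma~\ref{lem:Jac}. The matrix $T^{-1}T^T$ is similar to $\tilde T^{-1}\tilde T^T$, so $\phi$ can be read off from~\eqref{eq:WY}. In Lemma~\ref{lem:Jac}, each $\beta_j$ carries the density~\eqref{eq:beta} times an indicator. Without these indicators, the pair formed by~\eqref{eq:WY} and $(\beta_1,\dots,\beta_k)$ has the same law as the corresponding pair in Lemma~\ref{lem:refl}. The image of~\eqref{eq:big} is therefore
\begin{multline*}
\frac{c\,2^k}{k!\,(n-2k)!}\prod_{i<j}|\zeta_i-\zeta_j|\prod_j w(\zeta_j)\,d^2z\,dx\\
\times\bbP\big(|b_j|>\Arg z_j,\ j\le k\big)\,\Pi(\phi)\Pi(\sin\phi)\prod_j\cos^{2\alpha-n}\phi_j\,d\phi ,
\end{multline*}
with $c$ independent of $k$.

Since $\Pi(\sin\phi)=\Pi(\tan\phi)\prod_j\cos^{n-2}\phi_j$, comparison with~\eqref{eq:first} shows that $P_\phi$ is $c$ times~\eqref{eq:main} for almost every $\phi$.

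Both measures are weakly continuous in $\phi$ on $\{\phi_1<\pi/2\}$. For~\eqref{eq:main} this follows from dominated convergence, because $\Arg z_j\le\phi_1$ on its support. So the identity holds for every $\phi$. Taking $\phi=0$ gives $c=1$.
\end{proof}

\section{Perturbations of fixed rank}

\subsection{Eigenvalue density for rank two}

The smallest rank of a nonzero $K$ is two, so this case corresponds to the rank one model of~\cite{AK}. Let $\Theta=\sum_{j=1}^{\calN}\Arg z_j$ be the total angle of the eigenvalues in the upper half-plane.

\begin{theorem}\label{thm:two}
Let $n\ge3$ and $m>n-1$, and let $K$ have rank two, with eigenvalues $\pm i\kappa$. Put $\varphi=\arctan\kappa$ and $F(s)=\tan^{n-2}s\,\cos^{-2\alpha}s$.
\begin{itemize}
\item[(a)] The first line of~\eqref{eq:main} equals $(\varphi-\Theta)_+^{n-2}/F(\varphi)$. In particular, $\Theta<\arctan\kappa$ almost surely.
\item[(b)] The law of $\Theta$ on $[0,\varphi)$ is
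$$
\frac{(\varphi-s)^{n-2}}{F(\varphi)}\Big(\delta_0(ds)+\frac{F^{(n-1)}(s)}{(n-2)!}\,ds\Big).
$$
\item[(c)] If $\kappa$ is fixed, $n\to\infty$ and $m/n\to\rho\in[1,\infty)$, then in probability
$$
\Theta\to\arctan\kappa-\frac{\kappa}{1+\rho\kappa^2}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\xi,\xi'$ be independent standard Gaussian vectors in $\bbR^n$, and let $A_n$ be the area of the parallelogram they span. Then $O\Phi O^T$ can be realized as $\varphi(\xi\xi'^T-\xi'\xi^T)/A_n$, and this matrix is independent of $A_n$. The area is a product of independent chi variables with $n$ and $n-1$ degrees of freedom. By the duplication formula,
\begin{equation}\label{eq:area}
\bbE A_n^q=\Gamma(n-1+q)/\Gamma(n-1).
\end{equation}
The variables $A_n|b_j|/\varphi$ are independent copies of $A_2$, which is standard exponential. Comparing mixed moments, we see that the $|b_j|/\varphi$ are distributed as $N$ coordinates of a uniform point of the simplex $\{y\in\bbR_+^{n-1}:\sum y_j=1\}$. So the probability in~\eqref{eq:main} is $(1-\Theta/\varphi)_+^{n-2}$. Finally, $p=\varphi^{n-2}/F(\varphi)$.

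(b) By (a), the law of $\Theta$ is $(\varphi-s)_+^{n-2}\nu(ds)/F(\varphi)$ for a measure $\nu$ on $[0,\pi/2)$ that does not depend on $\varphi$. Thus
\begin{equation}\label{eq:Taylor}
F(\psi)=\int(\psi-s)_+^{n-2}\,\nu(ds),\qquad 0<\psi<\pi/2 .
\end{equation}
Differentiating $n-1$ times in the sense of distributions, and using $F(\psi)=\psi^{n-2}+O(\psi^n)$, identifies $\nu$.

(c) For $y>0$ and large $n$, \eqref{eq:Taylor} gives
$$
\bbE\Big(1-\frac{y}{n(\varphi-\Theta)}\Big)_+^{n-2}=\frac{F(\varphi-y/n)}{F(\varphi)}\to e^{-y(1/\kappa+\rho\kappa)} .
$$
Since $(1-x/n)_+^{n-2}\to e^{-x}$ uniformly on $[0,\infty)$, the Laplace transform of $1/(\varphi-\Theta)$ converges to that of the constant $1/\kappa+\rho\kappa$.
\end{proof}

\subsection{The number of real eigenvalues}

Let $\mathcal R=n-2\calN$ be the number of real eigenvalues of $H_K$. The next result is proved in Section~\ref{ss:LLN}.

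\begin{theorem}\label{thm:LLN}
Fix $r\ge1$ and $\kappa_1\ge\dots\ge\kappa_r\ge0$, and let $\kappa_j=0$ for $j>r$. Suppose that $m\ge n\to\infty$ and $m/n\to\rho\in[1,\infty)$. Then $\mathcal R/n$ converges in $L^2$ to
\begin{equation}\label{eq:L}
L_\rho(\kappa)=\frac1\pi\int_0^1\!\!\int_0^\pi\prod_{j=1}^r\Big(1-\frac{4x(x+\rho-1)\,\kappa_j^2\cos^2\vartheta}{(1+\rho\kappa_j^2)^2}\Big)\,d\vartheta\,dx .
\end{equation}
The convergence is uniform for $(\kappa_1,\dots,\kappa_r)$ in bounded sets.
\end{theorem}

\begin{remark}
For $r=1$ the limiting proportion of non-real eigenvalues is
$$
\Big(\rho-\frac13\Big)\frac{\kappa^2}{(1+\rho\kappa^2)^2}.
$$
It reaches its maximum $\frac14-\frac1{12\rho}$ at $\kappa=\rho^{-1/2}$, and it tends to zero as $\kappa\to\infty$. For $\rho=1$, at most one sixth of the eigenvalues leave the real line in the limit.
\end{remark}

\subsection{A generating function}

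The first lemma holds for every rank. Its proof combines the Pfaffian summation of~\cite{dB,Sin} with the Mellin transform. From now on, $t=(t_1,\dots,t_N)\in\bbR_+^N$ is a random vector, independent of $b$, with density
\begin{equation}\label{eq:t}
c\,\Pi(t)^2\prod_{j=1}^N|\Gamma(\alpha+it_j/2)|^2 .
\end{equation}

\begin{lemma}\label{lem:gen}
In the setting of Theorem~\ref{thm:main},
$$
\bbE\,\tau^{\calN}=p(\phi)\,\bbE\prod_{j=1}^N\big(1-\tau+\tau\cosh(t_jb_j)\big).
$$
\end{lemma}

\begin{proof}
Let $v(z)=w(z)(1,z,\dots,z^{n-1})\in\bbC^n$, and identify $\bigwedge^n\bbC^n$ with $\bbC$. If we list the eigenvalues as $\bar z_1,z_1,\dots,\bar z_k,z_k,x_1<\dots<x_{n-2k}$, then
$$
v(\zeta_1)\wedge\dots\wedge v(\zeta_n)=i^k\prod_{i<j}|\zeta_i-\zeta_j|\prod_j w(\zeta_j).
$$
Define the commuting two-forms
$$
\Omega_*=\int_{0<x<x'}v(x)\wedge v(x')\,dx\,dx',\qquad
\Omega(b)=\frac2i\int_{0<\Arg z<|b|}v(\bar z)\wedge v(z)\,d^2z,
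$$
and let $\hat v(t)=\int_0^\infty v(x)x^{it/2}dx$. By de Bruijn's formula~\cite{dB}, the integral of $v(x_1)\wedge\dots\wedge v(x_{n-2k})$ over ordered points is $\Omega_*^{N-k}\wedge\hat v(0)^\epsilon/(N-k)!$. Summing~\eqref{eq:main} over $k$ and using the exchangeability of the $b_j$, we get
\begin{equation}\label{eq:wedge}
\bbE\,\tau^\calN=\frac{p(\phi)}{Z\,N!}\,\bbE\bigwedge_{j=1}^N\big(\Omega_*+\tau\,\Omega(b_j)\big)\wedge\hat v(0)^\epsilon .
\end{equation}

Put $\Upsilon(t)=\hat v(-t)\wedge\hat v(t)/(\pi it)$. By antisymmetry,
$$
\Upsilon(t)=\frac2\pi\int_{x<x'}\frac{\sin\big(\frac t2\log(x'/x)\big)}{t}\,v(x)\wedge v(x')\,dx\,dx' .
$$
Dirichlet's integral and bounded convergence then give $\Omega_*=\int_0^\infty\Upsilon(t)\,dt$.

For $|\theta|<\pi/2$, rotating the contour shows that $\int_0^\infty e^{i\theta}v(ye^{i\theta})y^{it/2}dy=e^{\theta t/2}\hat v(t)$. Parseval's identity in the variable $\log y$ yields
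$$
\int_0^\infty v(ye^{-i\theta})\wedge v(ye^{i\theta})\,y\,dy=\frac1{2\pi}\int_0^\infty\sinh(\theta t)\,\hat v(-t)\wedge\hat v(t)\,dt .
$$
Integrating over $0<\theta<|b|$, we obtain $\Omega(b)=\int_0^\infty(\cosh bt-1)\Upsilon(t)\,dt$.

The coordinates of $\hat v(t)$ are $2^{\alpha+it/2}\Gamma(\alpha+it/2)$ times monic polynomials in $it$ of degrees $0,\dots,n-1$. By Vandermonde's formula, $\Upsilon(t_1)\wedge\dots\wedge\Upsilon(t_N)\wedge\hat v(0)^\epsilon$ is therefore proportional to~\eqref{eq:t}. Substituting into~\eqref{eq:wedge} proves the lemma up to a constant, which is fixed by setting $\tau=0$.
\end{proof}

Put $S=N-\calN$, so that $\mathcal R=2S+\epsilon$. The lemma can be restated as
$$
\bbE s^S=p(\phi)\,\bbE\prod_j\big(s-1+\cosh t_jb_j\big).
$$
Let $t^{(i)}$ and $t^{(i,j)}$ be obtained from $t$ by replacing the indicated coordinates with zero. Evaluating and differentiating at $s=1$, we get
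\begin{equation}\label{eq:fact}
\begin{gathered}
\bbE\,\calB(\phi,t)=\frac1{p(\phi)},\qquad
\bbE S=p(\phi)\sum_i\bbE\,\calB(\phi,t^{(i)}),\\
\bbE S(S-1)=p(\phi)\sum_{i\ne j}\bbE\,\calB(\phi,t^{(i,j)}).
\end{gathered}
\end{equation}
All these expressions extend holomorphically to $\max_j|\phi_j|<\pi/2$, since $|\Gamma(\alpha+it/2)|^2$ decays like $e^{-\pi t/2}$ times a power of $t$.

We also need the asymptotics of the power sums $P_q=\sum_{j=1}^Nt_j^{2q}$. Let $s_\lambda$ now denote the Schur polynomials, and put
$$
\mu_q=\binom{2q}{q}\int_0^1\big(x(x+\rho-1)\big)^q\,dx .
$$

\begin{lemma}\label{lem:mom}
Fix $q,q'\ge0$ and let $m/n\to\rho$. For $Q=P_q$ or $Q=P_qP_{q'}$,
$$
\bbE[Q\,\calB(\phi,t)]=\frac{Y_Q}{p(\phi)},\qquad Y_Q=\sum_{|\lambda|\le q+q'}y_\lambda\,s_\lambda(\tan^2\phi),
$$
where the $y_\lambda$ do not depend on $\phi$. Coefficientwise,
$$
\frac{Y_{P_q}}{Nn^{2q}}\to\mu_q,\qquad \frac{Y_{P_qP_{q'}}}{N^2n^{2q+2q'}}\to\mu_q\mu_{q'}.
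$$
\end{lemma}

\begin{proof}
Let $f_a(\psi)=\tan^a\psi\,\cos^{-2\alpha}\psi$. For a partition $\lambda$, put $a_i=n-2i+2\lambda_i$ and $D_\lambda=\det[f_{a_i}(\phi_j)]_{i,j=1}^N$. Then $D_\lambda=s_\lambda(\tan^2\phi)D_\emptyset$, and by~\eqref{eq:fact},
$$
D_\emptyset=\Pi(\phi)/p(\phi)=\bbE[\Pi(\phi)\calB(\phi,t)].
$$
By~\eqref{eq:HC}, $\Pi(\phi)\calB(\phi,t)$ is an eigenfunction of $\mathcal D_q=\sum_j\partial_{\phi_j}^{2q}$ with eigenvalue $P_q$. So we have to compute $\mathcal D_qD_\emptyset$ and $\mathcal D_q\mathcal D_{q'}D_\emptyset$.

Since $f_a'=af_{a-1}+(a+2\alpha)f_{a+1}$, we have $f_a^{(2q)}=\sum_{|d|\le q}c_{a,d}f_{a+2d}$, and only nonnegative indices occur. Uniformly in $a\le2n$,
$$
c_{a,d}=O(n^{2q}),\qquad c_{a,0}=\binom{2q}q\big(a(a+2\alpha)\big)^q+O(n^{2q-1}).
$$

Fix $\lambda$. Then $\mathcal D_qD_\lambda$ is the sum of the $N$ determinants in which one row is differentiated $2q$ times. The terms with $d=0$ add up to $Nn^{2q}(\mu_q+o(1))D_\lambda$. A term with $d\ne0$ in a row $i>|\lambda|+q$ has two equal rows and vanishes. There remain boundedly many terms of the form $O(n^{2q})D_{\lambda'}$ with $|\lambda'|\le|\lambda|+q$. Applying this once or twice proves the lemma.
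\end{proof}

\subsection{Proof of Theorem~\ref{thm:LLN}}\label{ss:LLN}

\begin{proof}
Write $\phi=(\psi_1,\dots,\psi_r,0,\dots,0)$, and put
\begin{gather*}
\Psi(\psi,t)=\calB(\phi,t)\prod_{j\le r}\psi_j^{n-2r}\prod_{i<j\le r}(\psi_i^2-\psi_j^2),\\
V=\prod_{i<j\le r}(\tan^2\psi_i-\tan^2\psi_j),\qquad
\mathbf F=\prod_{j\le r}F(\psi_j),\qquad F=\tan^{n-2r}\cos^{-2\alpha}.
\end{gather*}
By~\eqref{eq:p}, \eqref{eq:fact} and Lemma~\ref{lem:mom}, we have $\bbE\Psi=V\mathbf F$ and $\bbE[Q\Psi]=V\mathbf F\,Y_Q$.

We first rewrite the moments of $S$. Expanding~\eqref{eq:HC} by the Cauchy--Binet formula gives
$$
\calB(\phi,t)=c\sum_\lambda\frac{s_\lambda(\phi^2)s_\lambda(t^2)}{\prod_{i\le N}(n-2i+2\lambda_i)!}.
$$
Only partitions with at most $r$ parts contribute. Express $s_\lambda(t^2)$ through the complete symmetric polynomials $h_a$ by the Jacobi--Trudi formula, and use Cauchy--Binet again. Up to a factor independent of $\psi$ and $t$, this shows that $\Psi$ equals
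$$
\det\Big[\sum_{a\ge0}h_a(t^2)\frac{\psi_j^{\,n-2d+2a}}{(n-2d+2a)!}\Big]_{j,d=1}^r .
$$
Setting $t_i=0$ replaces $h_a$ by $h_a-t_i^2h_{a-1}$. Its effect on $\Psi$ is therefore that of the operator
$$
\prod_{j=1}^r(1-t_i^2\calI_j)=\sum_{q=0}^r(-1)^qt_i^{2q}e_q(\calI).
$$
Here $\calI_j$ integrates twice in $\psi_j$ starting from $0$, and $e_q$ is the elementary symmetric polynomial. Thus~\eqref{eq:fact} becomes
\begin{align}
V\,\bbE S&=\frac1{\mathbf F}\sum_q(-1)^qe_q(\calI)\big[\mathbf FVY_{P_q}\big],\label{eq:m1}\\
V\,\bbE S(S-1)&=\frac1{\mathbf F}\sum_{q,q'}(-1)^{q+q'}e_q(\calI)e_{q'}(\calI)\big[\mathbf FV(Y_{P_qP_{q'}}-Y_{P_{q+q'}})\big].\label{eq:m2}
\end{align}

Next we apply Laplace's method. We work with complex $\psi$, so that we can later divide by $V$ even if some phases coincide. Fix $\psi_*<\pi/2$, and let $\sigma(\psi)=\cot\psi+\rho\tan\psi$. Choose a closed convex complex neighbourhood $\mathcal U$ of $[0,\psi_*]$, inside $\{|\psi|<\pi/2\}$, on which $\Re(\psi\sigma(\psi))\ge2\delta>0$. Uniformly on $\mathcal U$,
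$$
\frac{\psi F'(\psi)}{nF(\psi)}=\frac\psi n\big((n-2r)\cot\psi+(m-2r+1)\tan\psi\big)\to\psi\sigma(\psi).
$$
For large $n$ and $0\le s\le n$, the ratio $F((1-s/n)\psi)/F(\psi)$ is therefore bounded in modulus by $e^{-\delta s}$. It converges to $e^{-s\psi\sigma(\psi)}$, uniformly in $\psi\in\mathcal U$ and in bounded $s$. Consequently, if holomorphic functions $y_n$ converge to $y$ uniformly on $\mathcal U$, then
$$
\frac n{F(\psi)}\int_0^\psi Fy_n=\psi\int_0^n\frac{F((1-s/n)\psi)}{F(\psi)}\,y_n\big((1-s/n)\psi\big)\,ds\to\frac{y(\psi)}{\sigma(\psi)}
$$
uniformly on $\mathcal U$. The left side is again holomorphic, so this step can be iterated in each variable. In the limit, $n^2\calI_j$ acts as multiplication by $\sigma(\psi_j)^{-2}$.

Together with Lemma~\ref{lem:mom}, \eqref{eq:m1} and~\eqref{eq:m2} now give, uniformly on $\mathcal U^r$,
$$
V\,\frac{\bbE S}N\to VL,\qquad V\,\frac{\bbE S(S-1)}{N^2}\to VL^2,
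$$
where
$$
L=\sum_{q=0}^r(-1)^q\mu_q\,e_q\big(\sigma(\psi_1)^{-2},\dots,\sigma(\psi_r)^{-2}\big).
$$
The two moments and $L$ are holomorphic in $\psi$. Around any point of $[0,\psi_*]^r$, take a product of small circles with distinct radii. The function $V$ does not vanish on it, so Cauchy's formula lets us cancel $V$ near that point. By compactness, $\bbE S/N\to L$ and $\bbE S^2/N^2\to L^2$ uniformly on $[0,\psi_*]^r$. Hence $\mathcal R/n\to L$ in $L^2$, uniformly.

Finally, $\sigma(\psi_j)^{-1}=\kappa_j/(1+\rho\kappa_j^2)$ and $\binom{2q}q=\frac1\pi\int_0^\pi(2\cos\vartheta)^{2q}d\vartheta$. This identifies $L$ with~\eqref{eq:L}.
\end{proof}

\section{Singular and chiral ensembles}\label{s:other}

\subsection{Multiplicative perturbations of $\LOE_{(m,n)}$: $m\le n-1$ case}

Let $2\le m\le n-1$ be an integer and $H=X^TX$, with $X$ an $m\times n$ standard Gaussian matrix. The $m$-frame $W=X^T(XX^T)^{-1/2}$ is uniformly distributed and independent of $H'=XX^T\in\LOE_{(n,m)}$, and $H=WH'W^T$. So $H_K$ has $n-m$ zero eigenvalues, and the others are those of
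$$
(I_m+K')H',\qquad K'=W^TKW.
$$
Their law is~\eqref{eq:main} with $m$ and $n$ interchanged, averaged over the phases of $K'$. In particular, conditionally on being real, the spectrum of $H_K$ again has exactly the unperturbed law.

If $K$ has rank two, the nonzero eigenvalues of $K'$ are $\pm i\kappa B$. Here $B$ is the factor by which projection onto $\bbR^m$ contracts areas in a uniformly random plane. By~\eqref{eq:area}, $B$ has the beta distribution with parameters $(m-1,n-m)$. The spectrum is therefore real with probability
$$
\bbE\Big[\Big(\frac{\arctan\kappa B}{\kappa B}\Big)^{m-2}(1+\kappa^2B^2)^{-(n-m+1)/2}\Big].
$$

Suppose now that the nonzero eigenvalues of $K$ are fixed and $m/n\to\rho\in(0,1]$. The compression of $WW^T$ to the range of $K$ converges in probability to $\rho$ times the identity, so the parameters of $K'$ converge to $\rho\kappa_j$. By the uniformity in Theorem~\ref{thm:LLN}, the proportion of real eigenvalues among the $m$ nonzero ones converges in probability to $L_{1/\rho}(\rho\kappa)$.

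\subsection{Multiplicative perturbations of the chiral Gaussian orthogonal ensemble}

With $X$ an $m\times n$ standard Gaussian matrix, the real counterpart of the chiral model in~\cite{AK} is
$$
\begin{pmatrix}I_n+K&0\\0&I_m\end{pmatrix}\begin{pmatrix}0&X^T\\X&0\end{pmatrix}.
$$
As observed there, a Schur complement shows that the nonzero eigenvalues of such a product are the square roots, with both signs, of the nonzero eigenvalues of $(I_n+K)X^TX$. The latter have positive real parts, so a square root is real exactly when the eigenvalue is. For $m\ge n$, the chiral spectrum is thus real with probability~\eqref{eq:intro}, and conditionally on this event it has the unperturbed law. Under the assumptions of Theorem~\ref{thm:LLN}, the proportion of real eigenvalues among the nonzero ones converges to~\eqref{eq:L}.

\end{document}
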